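\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Solo}{\mathbb{P}^{\circ}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\ff}{\operatorname{first}}
\newcommand{\cN}{\mathcal{N}}

\title{Feedback on the Palette:\\ Almost Greedy Colouring of Every Network\\ in Time Polylogarithmic in the Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vertex in a proper colouring is \emph{greedy} if every smaller colour appears on one of its neighbours. The known time bounds for distributed greedy colouring with short messages are at least linear in the maximum degree. We show that this dependence becomes polylogarithmic, on every graph, once each vertex is allowed a small probability of not being greedy.

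For every $0<\eps\le 1/2$ we give an algorithm that computes a proper colouring in which each vertex is exactly greedy with probability at least $1-\eps$, and no vertex has a colour more than $1+\eps$ times the smallest one available to it. A vertex of degree $d$ terminates within $(1/\eps+\log(d+1)+t)^{O(1)}$ time steps with probability at least $1-2^{-t}$, whatever the size of the network. The algorithm runs in the model of Jeavons, Scott and Xu: nodes are anonymous, know nothing about the network, broadcast at most one colour per step, and hear only the set of colours broadcast by their neighbours. The result also holds when each node ranks the colours in its own private order.

Some relaxation is necessary for a bound of this form. If every vertex must be greedy, then a time bound that depends only on the degree is $\Omega(d/\log d)$, even with unbounded messages.
\end{abstract}

\section{Introduction}

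The simplest way to colour a graph is to take the vertices one at a time and give each the first colour that its neighbours have not used. The result is a \emph{greedy}, or \emph{Grundy}, colouring. When the colours are radio channels listed from best to worst, these are the stable assignments: no transmitter can move to a better channel without causing interference.

Proper colourings can be computed very quickly by distributed algorithms, but greedy colourings have resisted. Jeavons, Scott and Xu~\cite{JSX} showed that a simple feedback rule finds a maximal independent set (MIS) of an $n$-node network in $O(\log n)$ time, and a greedy colouring in $O(\Delta+\log n)$ time, where $\Delta$ is the maximum degree. As far as we know, the linear dependence on $\Delta$ has not been improved in the literature by any algorithm with short messages.

The difficulty is that a greedy colouring is a sequence of up to $\Delta+1$ maximal independent sets, each chosen in the graph left over by all the earlier ones. To save time, a node must commit to a large colour before knowing that every smaller colour will be taken by a neighbour. The neighbours that it relies on are making similar guesses. In this paper we show that all nodes can make such guesses at once, and that each is very likely to be right.

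\subsection{Our Results}

Our main result (Theorem~\ref{thm:main}) is an algorithm in the model of~\cite{JSX}, with a single parameter $0<\eps\le1/2$. On every graph it produces a proper colouring, and every vertex $v$ has the following guarantees.
\begin{enumerate}
\item[(a)] The colour of $v$ is at most $1+\eps$ times the smallest colour not used by its neighbours.
\item[(b)] With probability at least $1-\eps$, it is \emph{equal} to that smallest colour.
\item[(c)] With probability at least $1-2^{-t}$, the vertex $v$ terminates within $(1/\eps+\log(\deg(v)+1)+t)^{O(1)}$ time steps.
\end{enumerate}
The substance lies in (b). A vertex with colour $c$ needs $c-1$ different colours in its neighbourhood, and $c$ may be exponentially larger than the running time. The bound $\eps$ is on the probability that even one of these colours is missing. In particular, in $(\log n)^{O(1)}$ time we obtain a proper colouring of any network in which the expected proportion of non-greedy vertices is below any prescribed power of $1/\log n$.

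The algorithm does not use the fact that the nodes agree on the order of the colours. It gives the same guarantees for arbitrary private preference lists, provided that each node lists more colours than it has neighbours. It also yields an \textbf{RNC} algorithm that makes all but an $\eps$ fraction of the vertices greedy, when $1/\eps$ is polylogarithmic (Corollary~\ref{cor:rnc}). By contrast, for $\eps=0$ a time bound depending only on the degree must be nearly linear (Theorem~\ref{thm:lower}).

The proof has two main ideas. The first is a second level of feedback, which adjusts the \emph{range of colours} for which a node competes. A node may overreach, but a counting argument shows that it does so in only polylogarithmically many of its attempts, whatever the rest of the network does. The second is a way to share each node between all the colours, so that it takes at most one of them while the competitions for different colours remain almost independent. This rests on a correlation inequality for disjoint random samples (Lemma~\ref{lem:ineq}).

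We do not settle whether \emph{every} vertex can be made greedy in $(\log n)^{O(1)}$ time with short messages. The exponent in (c) is large ($131$ with our unoptimised parameters), and unlike~\cite{JSX} we do not bound the expected number of messages per node by a constant. The number of colours is at most $(1+\eps)(\Delta+1)$; it can be kept to $\Delta+1$ if the nodes know $\Delta$ or their own degrees.

\section{Preliminaries}

All graphs are finite and simple. We write $\Gamma(v)$ for the neighbourhood of a vertex $v$, $\deg(v)$ for its degree, and $\log$ for the natural logarithm.

\subsection{Greedy Colouring}

Each vertex $v$ has a \emph{preference list}: a finite or infinite sequence of distinct colours with at least $\deg(v)+1$ entries. A colouring gives each vertex a colour from its list, and is \emph{proper} if adjacent vertices have different colours.

\begin{definition}[Greedy Vertex]
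In a partial proper colouring, let $\ff(v)$ be the position in the list of $v$ of the first colour not used in $\Gamma(v)$. If $v$ is coloured, let $\rk(v)$ be the position of its own colour. We call $v$ \emph{greedy} if $\rk(v)=\ff(v)$.
\end{definition}

We always have $\ff(v)\le\deg(v)+1$. When a partial proper colouring is extended, $\ff(v)$ does not decrease, and a greedy vertex remains greedy. With the \emph{standard list} $1,2,3,\dots$ at every vertex, a colouring is greedy in the usual sense exactly when all its vertices are greedy.

\subsection{Distributed Computation Model}\label{sec:model}

We use the colouring model of~\cite{JSX}. The nodes start together and proceed in synchronous time steps. They have private randomness, no identifiers, and no information about the network. In each time step a node either stays silent or broadcasts one colour. In both cases it then learns the set of colours broadcast by its neighbours, without multiplicities or senders. A node \emph{terminates} by fixing its colour, after which it is silent.

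The only input to a node is its preference list. For the standard list there is no input at all, and the messages sent by $v$ in our algorithm have $O(\log(\deg(v)+2))$ bits.

\section{Related Results}

\subsection{Distributed Greedy Colouring}

Gavoille et al.~\cite{GKKKN} made a systematic study of distributed greedy colouring. They proved a lower bound of $\Omega(\log n/\log\log n)$ and observed that a proper colouring can be made greedy by processing its colour classes in turn. With~\cite{BEK}, this gives time $O(\Delta+\log^*n)$. Randomised $O(\Delta+\log n)$ algorithms that need no global knowledge appear in~\cite{MRSZ} and~\cite{JSX}. The latter is the closest work to ours. On a complete graph it colours at most one vertex per round, so it needs linear time to colour even a constant fraction of the vertices.

\begin{table}[ht]
\centering\small
\caption{Greedy colouring of general graphs}\label{tab:related}
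\vspace{2mm}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|l|}
\hline
Greedy vertices & Time & Message bits & Information used & Reference\\\hline\hline
All & $O(\log^2 n)$ & Unbounded & $n$, IDs & \cite{LS}\\\hline
All & $O(\Delta+\log^* n)$ & $O(\log n)$ & $n$, $\Delta$, IDs & \cite{BEK,GKKKN}\\\hline
All & $O(\Delta+\log n)$ & $O(\log\Delta)$ & Port numbers & \cite{MRSZ}\\\hline
All & $O(\Delta+\log n)$ & $O(\log\Delta)$ & None & \cite{JSX}\\\hline
Each with & $(1/\eps+\log\Delta)^{O(1)}$ & $O(\log\Delta)$ & None & This paper\\
probability $1-\eps$ & expected, per node & & & \\\hline
\end{tabular}
\end{table}

Ordinary $(\Delta+1)$-colouring is now much faster: it takes $(\log\log n)^{O(1)}$ time with randomisation and short messages~\cite{HKMT}, and the dependence on $\Delta$ has been reduced to $O(\sqrt\Delta+\log^*n)$~\cite{FK}. The conversion to a greedy colouring still takes one step per colour. With unbounded messages, the network decomposition of Linial and Saks~\cite{LS} allows sequential greedy algorithms to be simulated in $O(\log^2n)$ time (see also~\cite{GKM}), by collecting entire clusters at single nodes. Table~\ref{tab:related} summarises the bounds for greedy colouring. In the single-bit beeping model, Casteigts et al.~\cite{CMRZ} use feedback to obtain a proper colouring, which need not be greedy, in $O(\Delta+\log n)$ time.

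For the standard list, property (a) forces the vertices of colour~$1$ to form an MIS. The $\Omega(\log n/\log\log n)$ lower bound of Khoury and Schild~\cite{KS} therefore applies to the time needed to finish our task on the whole network.

\subsection{Relaxations and Techniques}

Allowing a small proportion of unstable agents is a well-known route to fast algorithms for stable matching~\cite{FKPS,OR}. We know of no earlier result of this kind for greedy colouring.

For each single colour we use the feedback rule of~\cite{JSX}, with a cap on the probabilities. Lemma~\ref{lem:solo} adapts their analysis by light and heavy neighbours, in the local form developed by Ghaffari~\cite{Gha}. Our search through the palette resembles the tree protocol for multiple-access channels~\cite{Cap}, except that it splits colours rather than senders. Setting later probabilities by simulating an algorithm's earlier steps is familiar from stochastic matching~\cite{AGM}. Lemma~\ref{lem:ineq} is a hypercontractive inequality, and its extension from one variable to many is classical~\cite{AG}. We derive tail bounds from factorial moments, as in~\cite{SSS}.

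\section{Algorithm for a Single Phase}\label{sec:phase}

The colouring algorithm consists of \emph{phases}, each of which colours some of the vertices. A phase is executed on a graph $H$ and has an integer parameter $\lambda$. We assume throughout that $\lambda\ge\lambda_*$, a sufficiently large absolute constant. The phase uses the values
\[
k=2^{\lambda},\quad T=\lambda^{2},\quad S=\lambda^{7},\quad \ell=\lambda^{-9},\quad
\delta=\lambda^{-40},\quad K=\lambda^{28},\quad M=\lambda^{75},
\]
and its analysis also uses
\[
m=\lambda^{18},\quad \rho=\lambda^{-21},\quad \theta=1-\lambda^{-2},\quad R=2TS(S+1).
\]
Each vertex $v$ of $H$ has an ordered list $C_v$ of at most $k$ \emph{candidate} colours. A \emph{round} consists of two time steps, and an \emph{epoch} consists of $T$ rounds.

\begin{definition}[Schedule]
A \emph{schedule} covers at most $S$ epochs. For each vertex $v$ and each epoch $s$ it specifies a \emph{window} $W_{v,s}\subseteq C_v$ and a \emph{level} $L_{v,s}\in[\ell/2,k]$.
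\end{definition}

A \emph{run} of a schedule is defined in Table~\ref{tab:run}. In each epoch a vertex competes for every open colour in its window. It keeps a separate probability for each of them, capped at $\delta/L_{v,s}$. The first beep for a colour is decided by a single random ticket. The intervals tested against the ticket are disjoint, so a vertex beeps for at most one colour in the entire run. Hence the run respects our model, and each vertex wins at most one colour. Adjacent vertices never win the same colour.

\begin{table}[ht]
\centering
\caption{A run of a schedule at vertex $v$}\label{tab:run}
\vspace{2mm}
\fbox{\begin{minipage}{0.92\linewidth}\small
Draw a ticket $U_v$ uniformly from $[0,1)$ and set $y\gets0$. For each $i\in C_v$, set $a_i\gets0$ and mark $i$ \emph{open}.

\smallskip
In epoch $s$, set $p_i\gets\delta/L_{v,s}$ for each open $i\in W_{v,s}$, and $p_i\gets 0$ for all other $i$. Then repeat the following round $T$ times.

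\smallskip
\textsc{First exchange}
\begin{enumerate}\itemsep0pt
\item For each $i\in C_v$ in turn, decide whether to \emph{beep} for $i$ (broadcast $i$):
\begin{itemize}\itemsep0pt
\item if $v$ has already beeped for $i$ in this run, beep with probability $p_i$, using a fresh coin;
\item otherwise \emph{request} the length $x=(1-a_i)p_i$, beep if $U_v\in[y,y+x)$, and add $x$ to both $y$ and $a_i$.
\end{itemize}
\item For each $i\in C_v$: if $i$ was received, set $p_i\gets p_i/2$; otherwise set $p_i\gets\min\{2p_i,\delta/L_{v,s}\}$.
\end{enumerate}
\textsc{Second exchange}
\begin{enumerate}\itemsep0pt\setcounter{enumi}{2}
\item If $v$ beeped for $i$ and did not receive $i$, then $v$ \emph{wins} $i$ and broadcasts $i$.
\item For each $i\in C_v$ sent or received in this exchange, mark $i$ \emph{closed} and set $p_i\gets0$.
\end{enumerate}
\end{minipage}}
\end{table}

The phase, shown in Table~\ref{tab:phase}, builds a schedule one epoch at a time. After adding an epoch, the network \emph{rehearses} the schedule from the beginning many times, and each vertex estimates how many colours in its window remain open. If this number falls quickly, the vertex raises its cap and eventually moves on to later colours. Otherwise it narrows its window. Rehearsals are independent, and nothing won in them is kept. Only the final run counts, and the schedule is independent of its random choices.

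\begin{table}[ht]
\centering
\caption{A phase at vertex $v$}\label{tab:phase}
\vspace{2mm}
\fbox{\begin{minipage}{0.92\linewidth}\small
Keep a stack of intervals of positions, initially containing only $\{1,\dots,k\}$, and set $L\gets k$.

\smallskip
For $s=1,\dots,S$:
\begin{enumerate}\itemsep0pt
\item Let $W_{v,s}$ be the set of colours whose positions in $C_v$ lie in the top interval (or $\emptyset$ if the stack is empty), and let $L_{v,s}=L$.
\item Take part in $M$ independent runs of epochs $1,\dots,s$. Let $Y$ be the average of $\min\{X,KL\}$ over these runs, where $X$ counts the colours of $W_{v,s}$ open at $v$ at the end of the run.
\item If the stack is not empty, update it as follows.
\begin{itemize}\itemsep0pt
\item \emph{Low epoch} ($Y\le 3L/4$). If $L>\ell$, halve $L$. Otherwise remove the top interval, call it \emph{cleared}, and set $L\gets k$.
\item \emph{High epoch} ($Y>3L/4$). If the top interval has more than one position, replace it by its two halves, with the earlier half on top.
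\end{itemize}
\end{enumerate}
Take part in one further independent run of all $S$ epochs, the \emph{final run}.
\end{minipage}}
\end{table}

\begin{definition}
A vertex $v$ \emph{succeeds} in a phase if, in the final run, it wins a colour or every colour of $C_v$ is won by a neighbour. It \emph{errs} if, in the final run, it wins a colour and some earlier colour of $C_v$ is won by no neighbour.
\end{definition}

\begin{theorem}\label{thm:phase}
A phase takes at most $\lambda^{92}-1$ time steps. If every vertex of $H$ within distance $R$ of $v$ has degree at most $4^\lambda$, then
\[
\Prob[v\text{ succeeds}]\ge\lambda^{-35}
\qquad\text{and}\qquad
\Prob[v\text{ errs}]\le\lambda^{-1}\,\Prob[v\text{ wins in the final run}]+2^{-\lambda}.
\]
\end{theorem}

We first study one colour in isolation, and then compare a run with a collection of isolated colours. The theorem is proved in Section~\ref{sec:windows}.

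\subsection{Feedback for a Single Colour}

Fix a schedule and a colour $i$. The \emph{solo process} for $i$ follows Table~\ref{tab:run} for this colour alone, except that in every round each vertex beeps independently with probability $p_i$. (Take $p_i=0$ at vertices for which $i$ is not a candidate.) We write $\Solo$ for probabilities in solo processes. For $i\in C_v$ and $W\subseteq C_v$ define
\begin{align*}
f_{v,i}(s)&=\Solo[i\text{ is open at $v$ after epoch }s], &
F_v(W,s)&=\sum_{i\in W}f_{v,i}(s),\\
\pi_{v,i}(s)&=\Solo[v\text{ wins $i$ in epoch }s],
\end{align*}
with $f_{v,i}(0)=1$. These quantities depend only on the first $s$ epochs of the schedule, and $f_{v,i}(s)$ is non-increasing in $s$.

The next lemma says that a colour can stay open at $v$ only if $v$ has a correspondingly good chance of winning it.

\begin{lemma}\label{lem:solo}
Suppose that $v$ has degree at most $4^\lambda$, that $i\in W_{v,s}$, and that $q=\delta/L_{v,s}$. Then
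\[
q\,\bigl(f_{v,i}(s)-4^{-\lambda}\bigr)\;\le\;\pi_{v,i}(s)\;\le\;Tq\,f_{v,i}(s-1).
\]
\end{lemma}

\begin{proof}
The upper bound is a union bound over the rounds of the epoch.

For the lower bound, call the value $p_i$ at a vertex its \emph{weight}. All weights are at most $1/2$. Call a round of epoch $s$ \emph{golden} if $v$ has weight $q$ and no neighbour of $v$ beeps. Given that a round is golden, $v$ wins in it with probability $q$. Since $v$ wins at most once, $\pi_{v,i}(s)$ is at least $q$ times the probability that there is a golden round.

Suppose that $i$ stays open at $v$ throughout the epoch. Each round in which $v$ hears a beep halves its weight, and every other round that is not golden doubles it. The weight starts at its maximum $q$, so there is a golden round unless $v$ hears a beep in at least $T/2$ rounds. It therefore suffices to show that
\begin{equation}\label{eq:hear}
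\Solo[i\text{ stays open at $v$, and $v$ hears a beep in at least $T/2$ rounds}]\le4^{-\lambda}.
\end{equation}

After $t$ rounds of the epoch, let $\mu_t$ be the total weight of $\Gamma(v)$, and let $h_t$ be the number of rounds in which $v$ has heard a beep. Put $Z_t=(\mu_t+1)(8/7)^{h_t}$ if $i$ is open at $v$, and $Z_t=0$ otherwise. Condition on a history with $Z_t>0$. Then $\mu_{t+1}\le2\mu_t$, and $v$ hears a beep in the next round with probability at most $\mu_t$. Call a vertex \emph{light} if its neighbourhood has total weight at most $3$. At least one of the following cases holds.

\emph{Case 1: $\mu_t\le1/200$.} Then $\E Z_{t+1}\le(1+\mu_t)(1+\mu_t/7)Z_t\le1.01Z_t$.

\emph{Case 2: the light neighbours of $v$ have total weight less than $\mu_t/10$.} A vertex that is not light hears no beep with probability at most $e^{-3}<0.05$, so its expected new weight is at most $0.575$ times its weight. Hence $\E\mu_{t+1}\le(0.1\cdot2+0.9\cdot0.575)\mu_t\le0.72\mu_t$, and
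\[
\E Z_{t+1}\le\bigl(\tfrac87\cdot0.72\mu_t+1+\tfrac17\mu_t\bigr)(8/7)^{h_t}\le Z_t .
\]

\emph{Case 3: the light neighbours of $v$ have total weight at least $1/2000$.} Some light neighbour beeps with probability at least $1-e^{-1/2000}$. Fix an order on these neighbours and condition on the first that beeps. Since $1-p\ge4^{-p}$ for $0\le p\le1/2$, it wins with probability at least $4^{-3}$. So $Z_{t+1}=0$ with probability at least $c=4^{-3}(1-e^{-1/2000})$, while $Z_{t+1}\le\frac{16}{7}Z_t$ always.

Choose an absolute constant $\gamma\in(0,1]$ with $(1-c)(16/7)^\gamma\le1$. Using Jensen's inequality in the first two cases, we always have $\E Z_{t+1}^\gamma\le1.01^\gamma Z_t^\gamma$. Now $Z_0\le4^\lambda$, whereas the event in~\eqref{eq:hear} implies $Z_T\ge(8/7)^{T/2}\ge1.06^T$. By Markov's inequality its probability is at most $\bigl(4^\lambda(1.01/1.06)^{T}\bigr)^\gamma$. This is at most $4^{-\lambda}$, because $T=\lambda^2$.
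\end{proof}

\subsection{Sharing the Vertices Between Colours}

In a run the colours are dependent, because a vertex that beeps for one colour is withheld from all the others. Withholding even one vertex can change the course of a solo process, so we do not try to follow these changes. We use instead an inequality that holds for arbitrary functions of disjoint random samples.

For $1\le r\le m$ let $I_r=[(r-1)\rho,r\rho)$. These intervals are disjoint and lie in $[0,1/2)$. Define $\xi_r(U)=U-(r-1)\rho$ if $U\in I_r$, and $\xi_r(U)=\rho$ otherwise.

\begin{lemma}\label{lem:ineq}
Let $U_1,\dots,U_N$ be independent and uniform on $[0,1)$, and let $h\le m$. For $r\le h$, let $\phi_r$ be a bounded non-negative function of $\xi_r(U_1),\dots,\xi_r(U_N)$. Then
\[
\E\prod_{r=1}^h\phi_r\le\prod_{r=1}^h\bigl(\E\,\phi_r^{1/\theta}\bigr)^{\theta}.
\]
\end{lemma}

\begin{proof}
It is enough to treat $N=1$. Indeed, applying that case to $U_N$ replaces each $\phi_r$ by $(\E_{U_N}\phi_r^{1/\theta})^\theta$, which is a function of $\xi_r(U_1),\dots,\xi_r(U_{N-1})$, and we may use induction.

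So let $N=1$, and scale so that $\E\phi_r=1$ (the inequality is trivial if some mean is zero). Outside $I_r$ the function $\phi_r$ takes a constant value $1-u_r$. Its integral over $I_r$ is then
\[
\nu_r=u_r+\rho(1-u_r),
\]
and non-negativity gives $-2\rho\le u_r\le1$. Splitting according to the interval containing $U_1$,
\begin{equation}\label{eq:expand}
\E\prod_r\phi_r=\prod_r(1-u_r)+\sum_ru_r\prod_{j\ne r}(1-u_j)
=1-\sum_{r<r'}u_ru_{r'}\prod_{\substack{j<r'\\ j\ne r}}(1-u_j).
\end{equation}
The second equality is a polynomial identity: for $u_r\in[0,1]$, both sides give the probability of at most one success in independent trials with these success probabilities.

On the right of~\eqref{eq:expand}, each product over $j$ lies between $0$ and $(1+2\rho)^m\le2$. So only pairs with opposite signs contribute positively. In such a pair the smaller absolute value is at most $2\rho$, and therefore $|u_ru_{r'}|\le w_r+w_{r'}$, where $w_r=|u_r|\min\{|u_r|,2\rho\}$. Hence
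\begin{equation}\label{eq:w}
\E\prod_r\phi_r\le1+2m\sum_rw_r .
\end{equation}

Let $D_r=\E[\phi_r\log\phi_r]$. By Jensen's inequality and then Taylor's theorem,
\[
D_r\ge\nu_r\log\frac{\nu_r}{\rho}+(1-\nu_r)\log\frac{1-\nu_r}{1-\rho}
\ge\frac{(\nu_r-\rho)^2}{2\max\{\nu_r,\rho\}}\ge\frac{(1-\rho)^2u_r^2}{2(\rho+|u_r|)} .
\]
Since $w_r\le3\rho u_r^2/(\rho+|u_r|)$, we obtain $w_r\le8\rho D_r$. As $16m\rho\le1-\theta$, inequality~\eqref{eq:w} gives
\[
\E\prod_r\phi_r\le\prod_r\exp\bigl((1-\theta)D_r\bigr).
\]
Finally, Jensen's inequality for the probability measure with density $\phi_r$ shows that $\log\E\phi_r^{1/\theta}\ge(1/\theta-1)D_r$. Multiplying by $\theta$ completes the proof.
\end{proof}

\begin{definition}
In a run, a vertex $v$ is \emph{crowded} in epoch $s$ if more than $KL_{v,s}$ colours of $W_{v,s}$ are open at $v$ when the epoch begins. Let $\cN_s$ be the event that no vertex is crowded in any of the epochs $1,\dots,s$.
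\end{definition}

\begin{lemma}\label{lem:decouple}
Fix a schedule and distinct colours $i_1,\dots,i_h$, where $h\le m$. For each $r$, let $E_r$ be an event determined by the beeps for $i_r$ in the first $s$ epochs. Then, in a run,
\[
\Prob[E_1\cap\cN_s]\le\Solo[E_1]
\qquad\text{and}\qquad
\Prob[E_1\cap\dots\cap E_h\cap\cN_s]\le\prod_{r=1}^h\Solo[E_r]^{\theta}.
\]
\end{lemma}

\begin{proof}
The total length that a vertex requests for any one colour is always at most $ST\cdot2\delta/\ell\le\rho$. On $\cN_s$, the total length that it requests for all colours in the first $s$ epochs is at most $ST\delta K\le1/2$.

Define a \emph{rearranged run} by changing where the requested intervals are placed. At each vertex, those for $i_r$ are placed consecutively from the left end of $I_r$. Those for all the remaining colours are placed consecutively from $1/2$.

A history of beeps for the first $s$ epochs determines all the requested lengths. If the history belongs to $\cN_s$, then under either placement the intervals at each vertex are disjoint and lie in $[0,1)$. The probability of the history is a product of terms for the fresh coins and one term for each ticket. The term for a ticket is the length of the interval that it hit or, if the vertex never beeped, one minus the total length requested. None of these terms depends on the placement. Thus each history in $\cN_s$ has the same probability in both runs, and it suffices to bound $\Prob[E_1]$ and $\Prob[E_1\cap\dots\cap E_h]$ in the rearranged run.

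In that run, the beeps for $i_r$ are determined by the values $\xi_r(U_v)$ and the fresh coins for $i_r$. Given the earlier beeps for $i_r$, a vertex that has not yet beeped for it has missed intervals of total length $a_{i_r}$. It therefore beeps with probability $x/(1-a_{i_r})=p_{i_r}$, independently of the other vertices. So the beeps for $i_r$ have exactly the law of the solo process, which proves the first inequality.

Let $\phi_r$ be the probability of $E_r$ given all the tickets. It depends only on the values $\xi_r(U_v)$, and the events $E_r$ are independent given the tickets. Since $\E\phi_r^{1/\theta}\le\E\phi_r=\Solo[E_r]$, the second inequality follows from Lemma~\ref{lem:ineq}.
\end{proof}

The exponent $\theta$ costs very little. Put $\zeta=2^{1-\lambda^2}$. Considering $x\ge2^{-\lambda^2}$ and $x<2^{-\lambda^2}$ separately gives
\begin{equation}\label{eq:theta}
x^\theta\le2x+\zeta\qquad(0\le x\le1).
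\end{equation}

\subsection{Feedback for the Windows}\label{sec:windows}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
A phase has $SM+1$ runs of at most $2TS$ time steps, which gives the time bound.

Information travels a distance of at most $2TS$ in one run. The $M$ rehearsals for a given $s$ do not use each other's results. By induction on $s$, what happens at $v$ in the final run is therefore unchanged if we delete all vertices at distance greater than $R=2TS(S+1)$ from $v$. So we may assume that $H$ has maximum degree at most $4^\lambda$ and has at most $4^{\lambda(R+1)}\le2^{m/4}$ vertices. Put $\eta=2^{-m/2}$.

The idea of the argument is as follows. The rehearsals measure the solo processes accurately. By Lemma~\ref{lem:solo}, each high epoch then gives $v$ a definite chance of winning, and unless $v$ clears its whole list there are many high epochs. Winning is dangerous mainly when the window reaches beyond the first position that $v$ never clears. All such windows lie on one path of a binary tree, so they account for few epochs.

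Call a schedule \emph{sound} if $F_u(W_{u,s},s-1)\le2L_{u,s}$ for every vertex $u$ and each of its epochs $s$.

\begin{claim}\label{cl:crowd}
In a run of a sound schedule, the probability that some vertex is ever crowded is at most $\eta$. Moreover, $|\Prob[E]-\Solo[E]|\le\eta$ for every event $E$ determined by the beeps for one colour.
\end{claim}

Fix $u$ and $s$, write $L=L_{u,s}$, and let $X$ count the colours of $W_{u,s}$ open at $u$ when epoch $s$ begins. Apply Lemma~\ref{lem:decouple} to every ordered $m$-tuple of distinct colours in the window. By~\eqref{eq:theta},
\[
\E\bigl[X(X-1)\cdots(X-m+1)\,\mathbf 1_{\cN_{s-1}}\bigr]
\le\Bigl(\sum_{i\in W_{u,s}}f_{u,i}(s-1)^\theta\Bigr)^m\le(4L+k\zeta)^m\le(5L)^m .
\]
If $X>KL$ then each of the $m$ factors on the left exceeds $KL-m\ge10L$. So the probability that $\cN_{s-1}$ holds and $u$ is crowded in epoch $s$ is at most $2^{-m}$. Summing over $u$ and $s$ gives at most $S2^{m/4}2^{-m}\le\eta$. The second assertion follows by applying the first inequality of Lemma~\ref{lem:decouple} to $E$ and to its complement. This proves Claim~\ref{cl:crowd}.

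Call the estimate $Y$ computed by $u$ for epoch $s$ \emph{accurate} if $|Y-F_u(W_{u,s},s)|\le L_{u,s}/4$. For an accurate estimate,
\begin{equation}\label{eq:test}
F_u(W_{u,s},s)\le L_{u,s}\ \text{ if the epoch is low},\qquad
F_u(W_{u,s},s)\ge L_{u,s}/2\ \text{ if it is high}.
\end{equation}

\begin{claim}\label{cl:accurate}
With probability at least $1-\eta$, all estimates are accurate and the schedule is sound.
\end{claim}

Suppose that all estimates before epoch $s$ are accurate. We check by induction that the schedule up to epoch $s$ is sound. If the level at $u$ is $k$, the required inequality is trivial. If the level has just been halved, it follows from~\eqref{eq:test}. After a high epoch the level is unchanged, and neither the window nor any $f_{u,i}$ has grown.

Now condition on these earlier rehearsals, and write $L=L_{u,s}$. By Claim~\ref{cl:crowd}, the count $X$ in Table~\ref{tab:phase} has mean within $k\eta$ of $F_u(W_{u,s},s)$. It exceeds $KL$ only if $u$ is crowded, so truncation changes its mean by at most another $k\eta$. Since $2k\eta\le L/8$, Hoeffding's inequality shows that the estimate is inaccurate with probability at most $2\exp(-M/(32K^2))\le2^{-m}$. Summing over $u$ and $s$ proves Claim~\ref{cl:accurate}.

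\medskip
Condition from now on on an outcome of the rehearsals as in Claim~\ref{cl:accurate}. The schedule is then fixed, and the only remaining randomness is in the final run.

At all times, the intervals cleared by $v$ partition an initial segment of $\{1,\dots,k\}$, and the top interval begins at the next position. Let this initial segment be $\{1,\dots,b-1\}$ after the last update, so that $b=k+1$ if the stack ends empty. Let $A$ be the set of colours at positions less than $b$ in $C_v$, and let $B$ be the set at positions greater than $b$. At most $S$ intervals are cleared, each in a low epoch with level at most $\ell$. So~\eqref{eq:test} gives
\begin{equation}\label{eq:cleared}
F_v(A,S)\le S\ell=\lambda^{-2}.
\end{equation}
Write $\pi_i=\sum_s\pi_{v,i}(s)$ and $\Pi=\sum_{i\in C_v}\pi_i$. As $v$ wins at most one colour in a run, Claim~\ref{cl:crowd} gives
\begin{equation}\label{eq:win}
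|\Prob[v\text{ wins}]-\Pi|\le k\eta .
\end{equation}

\begin{claim}\label{cl:high}
If the stack of $v$ does not end empty, then $\Pi\ge\lambda^6\delta/9$.
\end{claim}

Let $z$ be the number of high epochs at $v$. Only these epochs enlarge the stack, so at most $z$ intervals are cleared. Starting from level $k$, an interval is cleared after at most $\log_2(k/\ell)+2\le2\lambda$ low epochs. Hence $S\le z+2\lambda(z+1)$, and $z\ge S/(3\lambda)$. By Lemma~\ref{lem:solo} and~\eqref{eq:test}, a high epoch with level $L$ contributes at least
\[
\frac{\delta}{L}\Bigl(\frac L2-k4^{-\lambda}\Bigr)\ge\frac\delta3
\]
to $\Pi$. This proves Claim~\ref{cl:high}.

\begin{claim}\label{cl:risky}
$\sum_{i\in B}\pi_i\le54\lambda^{-2}\Pi$.
\end{claim}

If the stack ends empty then $B=\emptyset$, so suppose that it does not. Every interval that is ever on top begins at a position no later than $b$. If it contains a position greater than $b$, it is therefore one of the $\lambda$ dyadic intervals of length greater than one that contain $b$. Such an interval is on top for at most $2\lambda$ low epochs and one high epoch, and it never returns once removed. So at most $3\lambda^2$ epochs have a window meeting $B$. By Lemma~\ref{lem:solo} and soundness, each epoch contributes at most $2T\delta$ to $\Pi$. Thus $\sum_{i\in B}\pi_i\le6\lambda^4\delta$, and Claim~\ref{cl:risky} follows from Claim~\ref{cl:high}.

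\begin{claim}\label{cl:final}
In the final run, $\Prob[v\text{ succeeds}]\ge2\lambda^{-35}$ and $\Prob[v\text{ errs}]\le\lambda^{-1}\Prob[v\text{ wins}]+4^{-\lambda}$.
\end{claim}

If the stack ends empty then $A=C_v$. By~\eqref{eq:cleared} and Claim~\ref{cl:crowd}, with probability at least $1-\lambda^{-2}-k\eta$ no candidate remains open at $v$, and then $v$ succeeds. Otherwise, by~\eqref{eq:win} and Claim~\ref{cl:high}, $v$ wins with probability at least $\lambda^{-34}/9-k\eta\ge2\lambda^{-35}$.

Suppose that $v$ errs. Then either it wins a colour in $B$, or it wins some colour $i$ while a different colour $j\in A$ remains open at $v$. By Claims~\ref{cl:crowd} and~\ref{cl:risky}, the first possibility has probability at most $54\lambda^{-2}\Pi+k\eta$. By Lemma~\ref{lem:decouple} with $h=2$, Claim~\ref{cl:crowd}, \eqref{eq:theta} and~\eqref{eq:cleared}, the second has probability at most
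\[
\eta+\sum_{i\in C_v}\sum_{j\in A\setminus\{i\}}\pi_i^{\theta}\,f_{v,j}(S)^{\theta}
\le\eta+(2\Pi+k\zeta)(2\lambda^{-2}+k\zeta).
\]
Using~\eqref{eq:win}, the sum of the two bounds is at most $58\lambda^{-2}\Prob[v\text{ wins}]+4^{-\lambda}$. This proves Claim~\ref{cl:final}.

Averaging over the rehearsals, and allowing for the exceptional probability $\eta$ in Claim~\ref{cl:accurate}, completes the proof of Theorem~\ref{thm:phase}.
\end{proof}

\section{Algorithm for Almost Greedy Colouring}

The full algorithm is given in Table~\ref{tab:main}. The nodes do not know their degrees, so $\lambda$ is increased gradually, and a one-step test keeps nodes of very large degree out of each phase. The length of a phase depends only on $\lambda$, so all nodes know which run is in progress. An uncoloured node that does not take part in a phase stays silent, and listens to the final run to learn which colours its neighbours take.

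\begin{table}[ht]
\centering
\caption{The colouring algorithm at vertex $v$}\label{tab:main}
\vspace{2mm}
\fbox{\begin{minipage}{0.92\linewidth}\small
Let $\lambda_0=\max\{\lambda_*,\lceil4/\eps\rceil\}$. For $\lambda=\lambda_0,\lambda_0+1,\dots$, repeat the following $\lambda^{38}$ times.
\begin{enumerate}\itemsep0pt
\item With probability $2^{-\lambda}$, broadcast the first colour of the preference list.
\item Let $g=\ff(v)$. If anything was received in step 1, or if $g>2^\lambda$, only listen during this phase.
\item Otherwise let $C_v$ consist of the colours at positions $g,\dots,\lfloor(1+\eps)g\rfloor$ of the preference list that no neighbour has taken, in the same order. Execute a phase (Table~\ref{tab:phase}).
\item If $v$ won a colour in the final run, take that colour and terminate.
\end{enumerate}
\end{minipage}}
\end{table}

\subsection{Error Probability and Time Complexity}

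\begin{theorem}\label{thm:main}
Let $0<\eps\le1/2$, and let $G$ be any graph in which each vertex $v$ has a preference list of at least $\deg(v)+1$ colours. The algorithm in Table~\ref{tab:main} runs in the model of Section~\ref{sec:model} and terminates almost surely with a proper colouring. For every vertex $v$:
\begin{enumerate}
\item[(a)] $\rk(v)\le(1+\eps)\ff(v)$;
\item[(b)] $v$ is greedy with probability at least $1-\eps$;
\item[(c)] for every integer $t\ge1$, with probability at least $1-2^{-t}$, the vertex $v$ terminates within
\[
\max\bigl\{\lambda_*,\ \lceil4/\eps\rceil,\ \lceil\log_2(\deg(v)+1)\rceil,\ t\bigr\}^{131}
\]
time steps, where $\lambda_*$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $|C_v|\le\eps g+1\le2^\lambda$, as a phase requires. Candidates exclude the colours already taken by neighbours, and adjacent vertices do not win the same colour in a run. So the colouring is proper. Part (a) follows from the choice of $C_v$, since $\ff(v)$ never decreases.

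Consider one iteration with parameter $\lambda$, condition on everything before it, and suppose that $v$ is uncoloured. Let $H$ be the subgraph induced by the vertices that take part in the phase. Call an uncoloured vertex \emph{large} if it has more than $4^\lambda$ uncoloured neighbours. A large vertex takes part with probability at most $(1-2^{-\lambda})^{4^\lambda}\le\exp(-2^\lambda)$.

If $v$ takes part but the hypothesis of Theorem~\ref{thm:phase} fails, then $H$ contains a path of length at most $R$ from $v$ whose last vertex is its only large vertex. Among the uncoloured vertices there are at most $4^{\lambda(R+1)}$ possible ends for such a path. So this event has probability at most
\begin{equation}\label{eq:large}
4^{\lambda(R+1)}\exp(-2^\lambda)\le2^{-\lambda}.
\end{equation}

If $v$ takes a colour without erring, then every earlier colour in its preference list has been taken by a neighbour, so $v$ is greedy from then on. By Theorem~\ref{thm:phase} and~\eqref{eq:large},
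\[
\Prob[v\text{ errs in this iteration}]\le\lambda^{-1}\Prob[v\text{ is coloured in this iteration}]+2^{1-\lambda}.
\]
Remove the conditioning and sum over all iterations. Since $v$ is coloured at most once,
\[
\Prob[v\text{ ever errs}]\le\frac1{\lambda_0}+\sum_{\lambda\ge\lambda_0}\lambda^{38}2^{1-\lambda}\le\frac2{\lambda_0}\le\eps .
\]
Together with almost sure termination, which follows from (c), this proves (b).

For (c), let $\lambda$ be the maximum in the statement, so that $\ff(v)\le\deg(v)+1\le2^\lambda$. In each iteration with this parameter, an uncoloured $v$ takes part with probability at least $(1-2^{-\lambda})^{2^\lambda}\ge1/4$. By Theorem~\ref{thm:phase} and~\eqref{eq:large} it succeeds with probability at least $\lambda^{-35}/5$, whatever happened earlier.

A success either colours $v$ or multiplies $\ff(v)$ by more than $1+\eps$. The latter can happen at most $\lambda/\log_2(1+\eps)\le\lambda/\eps<\lambda^2$ times. So the probability that $v$ is still uncoloured after these iterations is at most the probability that a binomial variable with parameters $\lambda^{38}$ and $\lambda^{-35}/5$ is below $\lambda^2$. By the Chernoff bound this is at most $\exp(-\lambda^3/40)\le2^{-t}$. These iterations end by time $\lambda\cdot\lambda^{38}\cdot\lambda^{92}=\lambda^{131}$.
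\end{proof}

\begin{corollary}\label{cor:global}
Under the hypotheses of Theorem~\ref{thm:main}, the expected termination time of $v$ is $(1/\eps+\log(\deg(v)+1))^{O(1)}$. If $G$ has $n$ vertices, then all of them terminate within $(1/\eps+\log n)^{O(1)}$ time steps with probability at least $1-1/n$, and the expected number that are not greedy is at most $\eps n$.
\end{corollary}

\begin{proof}
Sum the tail bound in (c) for the first statement. For the second, take $t=\lceil2\log_2n\rceil+1$ and use a union bound, and then apply (b) to each vertex.
\end{proof}

\begin{corollary}\label{cor:rnc}
Let $0<\eps\le1/2$ with $1/\eps=(\log n)^{O(1)}$. There is an \textbf{RNC} algorithm that, given an $n$-vertex graph and preference lists of length $\deg(v)+1$, finds with high probability a proper colouring with at least $(1-\eps)n$ greedy vertices.
\end{corollary}

\begin{proof}
Simulate the algorithm with parameter $\eps/4$ for the time given by Corollary~\ref{cor:global}. The lengths requested in a run are rationals with a common denominator of polylogarithmic bit length, and the intervals are found by prefix sums. So each time step takes polylogarithmic depth and polynomial work. By Markov's inequality, the simulation gives the required colouring with probability at least $3/4-1/n$. Make $O(\log n)$ independent simulations and keep the best complete colouring.
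\end{proof}

\subsection{Lower Bound When Every Vertex Must Be Greedy}

Finally we show that Theorem~\ref{thm:main}(c) has no counterpart for $\eps=0$. The proof uses Linial's comparison of trees with graphs of large girth~\cite{Lin}, and the statement is a version in terms of the degree of the lower bound in~\cite{GKKKN}. We need the following result of Bollob\'as~\cite{Bol}: for all sufficiently large $d$ there are $d$-regular graphs of arbitrarily large girth in which every independent set contains at most a fraction $2\log d/d$ of the vertices.

\begin{theorem}\label{thm:lower}
Let $d$ be sufficiently large. Consider an algorithm for anonymous networks that may use unbounded messages and may know $d$, but not the size of the network. Suppose that on every graph of maximum degree at most $d$ it almost surely produces a greedy colouring for the standard list, and each vertex terminates within $\tau$ steps with probability at least $1/2$. Then $\tau\ge d/(4\log d)-2$.
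\end{theorem}

\begin{proof}
If the algorithm uses port numbers, assign them uniformly at random. Run it on the rooted tree in which all leaves are at depth $\tau+1$ and all other vertices have degree $d$. In a greedy colouring, a vertex of colour $c$ begins a path with colours $c,c-1,\dots,1$, so the root has colour at most $\tau+2$. Thus, with probability at least $1/2$, the root takes such a colour within $\tau$ steps.

For $\tau$ steps, a vertex of a $d$-regular graph of girth greater than $2\tau+2$ cannot distinguish itself from this root. So the first $\tau+2$ colour classes of such a graph contain at least half of its vertices in expectation. For the graphs of Bollob\'as this gives $(\tau+2)\cdot2\log d/d\ge1/2$.
\end{proof}

\end{document}
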